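\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}

\newcommand{\A}{\mathscr{A}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\src}{\mathit{src}}
\newcommand{\prc}{\mathit{prc}}
\newcommand{\NSYN}{\mathit{NSYN}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sr}{sr}

\title{Approximating the Synchronization Rate of Nondeterministic Hidden Markov Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Berlinkov showed that the synchronization and prediction rate
constants of an $\epsilon$-machine can be approximated in polynomial
time. His method needs deterministic transitions. We remove this
assumption for the synchronization rate. For every finite strongly
connected hidden Markov machine with rational probabilities, the
constant can be approximated with relative error $\delta$ in
randomized time polynomial in the size of the machine and in
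$1/\delta$. When $\delta$ and the alphabet are fixed, deterministic
polynomial time suffices.

For unambiguous machines, which include all $\epsilon$-machines, we
give formulas for both constants and evaluate them deterministically
in time polynomial in the size and in $\log(1/\delta)$. For general
machines, such precision is $\#P$-hard for the synchronization rate,
and no algorithm approximates the prediction rate to a prescribed
accuracy.
\end{abstract}

\section{Preliminaries}

A \emph{hidden Markov machine}, or simply a \emph{machine}, is a triple
$\A=\langle Q,\Sigma,(T_x)_{x\in\Sigma}\rangle$. Here $Q$ is a set of
$n\ge2$ states, $\Sigma$ is an alphabet of $k\ge2$ letters, and the
$T_x$ are nonnegative $n\times n$ matrices whose sum is stochastic and
irreducible. The steady state distribution of this sum is denoted by
$\pi$; it is positive. An \emph{edge} is a triple $e=(p,x,q)$ of
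positive \emph{weight} $\omega(e)=T_x(p,q)$. The weight of a sequence
of edges is the product of their weights, and $\tau$ is the least
weight of an edge. For $S\subseteq Q$, the set $S.w$ consists of the
ends of all paths that start in $S$ and have label $w$.

For any family of matrices $(M_x)$ and a word $w=x_1\cdots x_L$ we put
$M_w=M_{x_1}\cdots M_{x_L}$. We write $\sr(M)$ for the spectral radius
of $M$ and $\|M\|$ for the sum of the absolute values of its entries.
This norm is submultiplicative. Started from a distribution $\mu$, the
machine generates $w$ with probability $\Pb_\mu(w)=\mu T_w\mathbf1$.
When this is positive, the observer's \emph{belief} about the current
state is $\phi_\mu(w)=\mu T_w/\Pb_\mu(w)$. We write $\Pb_p$ and
$\phi_p$ if $\mu$ is concentrated at $p$. Note that
\begin{equation}\label{eq:norm}
\pi_{\min}\|T_w\|\le\Pb_\pi(w)\le\|T_w\|,\qquad
\sum_{w\in\Sigma^L}\|T_w\|=n .
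\end{equation}

A machine is \emph{deterministic} (or \emph{unifilar}) if no two edges
with the same label leave the same state. An \emph{$\epsilon$-machine}
is a deterministic machine whose states are pairwise
\emph{non-equivalent}, that is, $\Pb_p\ne\Pb_q$ for $p\neq q$. A
machine is \emph{unambiguous} if for all $p,q,w$ there is at most one
path from $p$ to $q$ with label $w$. Deterministic machines and their
time reversals are unambiguous.

Synchronization of $\epsilon$-machines was studied by Travers and
Crutchfield~\cite{TC1,TC2}, who named nonunifilar machines as a
direction for further work. For such machines the notion splits in
two, and we treat both versions.

In the first version, the observer is synchronized once the belief no
longer depends on the initial distribution. This happens exactly when
$\rank T_w=1$. We then call $w$ a \emph{reset} word, and we call a
machine \emph{exact} if it has one. (See~\cite{CvH} for the role of
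rank one matrices in filtering.) In the second version, the observer
is synchronized once the current state has been known with certainty
at some moment. Accordingly, let
\begin{align*}
\NSYN_L&=\{w\in\Sigma^L\mid \rank T_w\ge2\},\\
\NSYN^*_L&=\{w\in\Sigma^L\mid |Q.v|\ge2\text{ for every prefix $v$ of }w\},
\end{align*}
and define the \emph{synchronization rate constants}
$$\src(\A)=\lim_{L\to\infty}\Pb_\pi(\NSYN_L)^{1/L},\qquad
\src^*(\A)=\lim_{L\to\infty}\Pb_\pi(\NSYN^*_L)^{1/L}.$$
We shall see that the limits exist. ``The synchronization rate''
without qualification means $\src$. In a deterministic machine
$\rank T_w=|Q.w|$, so both constants equal the one
from~\cite{TC1,Ber}. The prefixes in the second definition are needed:
if two equally labeled edges leave some state, the probability that
$|Q.w|\ge2$ does not tend to zero.

In algorithmic statements all probabilities are rational, and $s$ is
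the total bit size of the matrices $T_x$. Thus $\tau\ge2^{-s}$, and the
least common denominator $b$ of the probabilities is at most $2^s$.

Our main result is Theorem~\ref{th:main}. It extends Berlinkov's
approximation theorem \cite[Theorem~2]{Ber} from exact
$\epsilon$-machines to all machines, at the cost of either using
randomness or fixing the accuracy and the alphabet.
Section~\ref{sec:prec} shows that there is no such cost for $\src$ on
unambiguous machines, and that in general the dependence on the
accuracy cannot be substantially improved under standard assumptions.
Section~\ref{sec:pred} deals with the prediction rate.

\section{Computing Synchronization Rate}\label{sec:sync}

For an exact $\epsilon$-machine, $\src(\A)$ was expressed in~\cite{TC1}
as the spectral radius of a matrix of exponential size.
Berlinkov~\cite{Ber} replaced this matrix by one indexed by pairs of
states. His argument counts pairs of paths instead of words. It breaks
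down for general machines, because one word may label exponentially
many paths, and because the rank of $T_w$ depends on cancellations
among their weights. We proceed in two steps. First we show that the
words of one polynomially bounded length determine the rate to the
required accuracy. Then we estimate their probability.

Let $d=\binom n2$ and $D=nd$. We use two families of $d\times d$
matrices indexed by the two-element subsets of $Q$. The matrix $C_x$
consists of the $2\times2$ minors of $T_x$. The matrix $C^*_x$ has
entry $1$ at $(S,S')$ if $S'\subseteq S.x$, and $0$ otherwise.

\begin{lemma}\label{lem:pairs}
A word $w$ of length $L$ belongs to $\NSYN_L$ if and only if
$C_w\ne0$. It belongs to $\NSYN^*_L$ if and only if $C^*_w\ne0$.
\end{lemma}
\begin{proof}
By the Cauchy--Binet formula, $C_w$ consists of the $2\times2$ minors
of $T_w$. This gives the first claim.

Let $w=x_1\cdots x_L$. Then $C^*_w\neq0$ means that there are
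two-element sets $S_0,\dots,S_L$ with $S_t\subseteq S_{t-1}.x_t$. Such
sets satisfy $S_t\subseteq Q.x_1\cdots x_t$, so $w\in\NSYN^*_L$.
Conversely, let $w\in\NSYN^*_L$. Take any two-element set
$S_L\subseteq Q.w$ and go backwards. For each state of $S_t$ choose an
$x_t$-predecessor in $Q.x_1\cdots x_{t-1}$. If the two predecessors
coincide, add any other state of that set. This defines $S_{t-1}$.
\qed
\end{proof}

For the rest of the section $(M_x)$ is either of the two families. Put
$$Z_L=\sum_{w\in\Sigma^L,\ M_w\ne0}\|T_w\|.$$
We have $Z_{L+L'}\le Z_LZ_{L'}$ and $Z_L\le n$. By Fekete's lemma,
$\rho=\lim Z_L^{1/L}$ exists, equals $\inf Z_L^{1/L}$, and is at most
$1$. By~\eqref{eq:norm} and Lemma~\ref{lem:pairs}, $\rho$ is
$\src(\A)$ or $\src^*(\A)$, respectively.

The next theorem bounds the speed of this convergence. Its proof uses
two devices from the theory of matrix pressure: reduction to
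irreducible blocks, and gluing products by short connecting
words~\cite{Feng,FK}. Morris~\cite{Mor} obtained effective bounds for
the growth of the related sums $\sum_w\|M_w\|^t$ with $t>0$. We need
the case $t=0$, with constants of polynomial bit size.

\begin{theorem}\label{th:length}
Either $\rho=0$ or $\rho\ge\tau$. For every $L\ge D$,
$$\rho^L\le Z_L\le\bigl((L+2)\,nD\,\tau^{-D-1}\bigr)^{D}\rho^L .$$
\end{theorem}
\begin{proof}
The lower bound holds because $\rho=\inf Z_L^{1/L}$. If $\rho>0$, then
each $Z_L$ is positive, hence at least $\tau^L$, and so $\rho\ge\tau$.

Regard the set $\mathcal E$ of edges as an alphabet. For $e=(p,x,q)$
let $B_e=J_{pq}\otimes M_x$, where $J_{pq}$ is the $n\times n$ matrix
whose only nonzero entry is $1$ at $(p,q)$. For a nonempty
$\gamma\in\mathcal E^*$ we have $B_\gamma\ne0$ exactly when $\gamma$ is
a path whose label $w$ satisfies $M_w\ne0$. Thus $Z_L$ is the total
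weight of the $\gamma\in\mathcal E^L$ with $B_\gamma\ne0$.

Choose a basis of $\mathbb R^D$ in which all $B_e$ are block upper
triangular and each family $(B^{(i)}_e)_{e\in\mathcal E}$ of diagonal
blocks has no proper nonzero common invariant subspace. Let
$Z^{(i)}_\ell$ be the total weight of the $\gamma\in\mathcal E^\ell$
with $B^{(i)}_\gamma\ne0$. We claim that, with $\kappa=D\tau^{-D}$,
\begin{equation}\label{eq:block}
Z^{(i)}_\ell\le\kappa\rho^\ell\qquad(\ell\ge0).
\end{equation}
This is trivial for $\ell=0$ (we put $0^0=1$), so let $\ell\ge1$.

Let $X,Y$ be nonzero matrices of the size of the $i$-th block. The span
of the rows of the matrices $XB^{(i)}_\sigma$ with $|\sigma|\le j$
grows strictly with $j$ until it is invariant. So it is the whole space
for $j=D-1$. Hence $XB^{(i)}_\sigma Y\ne0$ for some $\sigma$ with
$|\sigma|<D$.

By induction, any $\gamma_1,\dots,\gamma_m$ counted in $Z^{(i)}_\ell$
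can be glued into a word
$\Gamma=\gamma_1\sigma_1\gamma_2\cdots\sigma_{m-1}\gamma_m$ with all
$|\sigma_j|<D$ and $B^{(i)}_\Gamma\ne0$. Then $B_\Gamma\ne0$ and
$\omega(\Gamma)\ge\tau^{Dm}\prod_j\omega(\gamma_j)$. The tuple
$(\gamma_1,\dots,\gamma_m)$ is determined by $\Gamma$ and the lengths
of the $\sigma_j$, so at most $D^m$ tuples give the same $\Gamma$.
Therefore
$$\bigl(Z^{(i)}_\ell\bigr)^m\le\kappa^m\sum_{t=m\ell}^{m(\ell+D)}Z_t .$$
Take $m$-th roots and let $m\to\infty$. Since $Z_t^{1/t}\to\rho\le1$,
we obtain~\eqref{eq:block}.

Now let $\gamma=e_1\cdots e_L$ and $B_\gamma\ne0$. Expanding the
product by blocks, we find indices $i_0\le\dots\le i_L$ such that the
product of the $(i_{t-1},i_t)$-blocks of the $B_{e_t}$ is nonzero.
There are at most $(L+2)^D$ nondecreasing sequences of indices. Fix
one, and let $j<D$ be the number of its strict increases. It cuts
$\gamma$, at prescribed positions, into $j$ single edges and $j+1$
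possibly empty factors. Each factor has a nonzero product in a
prescribed diagonal block. All edges together weigh $n$, so
by~\eqref{eq:block} the total weight of such $\gamma$ is at most
$n^j\kappa^{j+1}\rho^{L-j}$. If $\rho=0$, this is zero because $L>j$.
If $\rho\ge\tau$, it is at most $(n\kappa/\tau)^D\rho^L$. Summing over
the sequences gives the upper bound. \qed
\end{proof}

It remains to estimate $Z_L$ without listing all words. For the family
$C^*$ this is a weighted version of counting the words accepted by a
nondeterministic automaton, for which randomized approximation schemes
are known~\cite{ACJR,MdC}. We give a direct procedure, since we also
need matrices with entries of both signs, and a deterministic variant.
It repeatedly shortens a weighted list of prefixes. The idea of peeling
off spanning sets and sampling the later ones at a lower rate comes
from the sparsification of graphs~\cite{NI,FHHP} and of linear
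codes~\cite{KPS1,KPS2}.

Fix $L$. A \emph{record} of length $t\le L$ is a triple $(w,q,a)$ with
$w\in\Sigma^t$, $M_w\ne0$, $q\in Q$, and a \emph{mass} $a>0$. Its
\emph{value} is
$$a\cdot\Pb_q\bigl(\{u\in\Sigma^{L-t}\mid M_wM_u\ne0\}\bigr).$$
A \emph{list} is a set of records of equal length with distinct pairs
$(w,q)$, and its value is the sum of their values. The algorithms do
not compute intermediate values.

The \emph{initial list} has, for each $q\in Q$, a record with the empty
word, state $q$ and mass $1$. Its value is $Z_L$. To \emph{extend} a
list, replace each record $(w,q,a)$ by the records
$(wx,q',aT_x(q,q'))$ for all edges $(q,x,q')$ with $M_{wx}\ne0$. Then
merge records with the same word and state by adding their masses.
Extension preserves the value. At length $L$ the value is simply the
total mass.

We divide a list into \emph{layers} $1,2,\dots$ as follows. Process the
records in order of nonincreasing mass. Put $(w,q,a)$ into the first
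layer in which the row space of $M_w$ is not contained in the sum of
the row spaces of the $M_{w'}$, taken over the records $(w',q,a')$ with
the same state already in that layer. A layer receives at most $d$
records for each state, hence at most $D$ in all.

\begin{lemma}\label{lem:layers}
Let $V$ be the value of a list, $V_i$ the value of its $i$-th layer,
and $v$ the value of a record in layer $j$. Then $v\le V_i$ for all
$i\le j$. In particular, $v\le V/j$.
\end{lemma}
\begin{proof}
The case $i=j$ is clear. Let the record be $(w,q,a)$ and let $i<j$.
The record was rejected by layer $i$. So that layer contains records
$(w_l,q,a_l)$ with $a_l\ge a$ such that the rows of the $M_{w_l}$
together span every row of $M_w$. If $M_wM_u\ne0$, then
$M_{w_l}M_u\ne0$ for some $l$. The union bound over $l$ gives
$v\le V_i$. Summing over $i\le j$ gives $jv\le V$. \qed
\end{proof}

\begin{lemma}\label{lem:estimate}
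Let $L\ge1$ and let $1/\delta\ge2$ be an integer.
\begin{enumerate}
\item In randomized time polynomial in $s$, $L$ and $1/\delta$ one can
compute a number $Z\ge0$ such that $|Z-Z_L|\le\delta Z_L$ with
probability at least $3/4$.
\item In deterministic time $(sL/\delta)^{O(\delta^{-1}\log k)}$ one can
compute a number $Z$ such that $Z_L\le Z\le(1+\delta)^LZ_L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both algorithms extend the initial list $L$ times, thin it along the
way, and return the total mass of the final list. A list has at most
$nk^L$ records. So the indices of its nonempty layers are below $2^H$,
where $H=\lfloor\log_2(nk^L)\rfloor+1$.

1. Let $R$ be the least power of two with $R\ge16L/\delta^2$. After
each extension, keep every record of layer $j$ independently with
probability
$$\vartheta_j=\min\bigl(1,\,R\,2^{-\lfloor\log_2j\rfloor}\bigr),$$
and divide its mass by $\vartheta_j$ if it is kept. Condition on the
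list before a thinning, and let $V$ be its value. The new value has
mean $V$. By Lemma~\ref{lem:layers}, a record of value $v$ in layer $j$
contributes
$$v^2(1/\vartheta_j-1)\le v^2j/R\le vV/R$$
to the variance. Hence the variance is at most $V^2/R$. By induction,
$\mathbb E(Z)=Z_L$ and
$$\mathbb E(Z^2)\le(1+1/R)^LZ_L^2\le(1+\delta^2/8)Z_L^2 .$$
By Chebyshev's inequality, $|Z-Z_L|>\delta Z_L$ has probability at most
$1/8$. (If $Z_L=0$, then $Z=0$.)

The expected size of a thinned list is at most
$D\sum_{j<2^H}\vartheta_j\le DRH$. If some thinned list has more than
$8LDRH$ records, we stop and return $0$. By Markov's inequality this
has probability at most $1/8$. An extension multiplies the size by at
most $nk$, so all lists have polynomial size.

2. Now thin a list by keeping only the layers with indices $2^i$,
$0\le i<H$, and multiplying the masses in layer $2^i$ by $D2^i$. At most
$DH$ records remain, and the new value is $V'=\sum_iD2^iV_{2^i}$.

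The layers from $2^i$ to $2^{i+1}-1$ contain at most $D2^i$ records. By
Lemma~\ref{lem:layers}, each of them has value at most $V_{2^i}$. Hence
$V\le V'$. The same lemma gives $V_{2^i}\le DV/2^i$, and so
$V'\le D^2HV$.

Let $h\ge1$ be the least integer with $(1+\delta)^h\ge D^2H$, and thin
only after every $h$-th extension. There are at most $L/h$ thinnings,
which gives the required bounds on $Z$. No list has more than
$DHnk^h$ records, and $h=O(\delta^{-1}\log(sL))$.

In both algorithms the masses at length $t$ are integer multiples of
$b^{-t}$ and are at most $n(D2^H)^t$. So the masses, like the entries of
the $M_w$, have polynomial bit size. The layers are found by Gaussian
elimination. This proves the time bounds. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\A$ be any machine with rational probabilities, of size $s$ and
with $k$ letters, and let $0<\delta<1$. Each of $\src(\A)$ and
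$\src^*(\A)$ can be approximated with relative error $\delta$
\begin{enumerate}
\item by a randomized algorithm that runs in time polynomial in $s$ and
$1/\delta$ and succeeds with probability at least $3/4$;
\item by a deterministic algorithm that runs in time
$(s/\delta)^{O(\delta^{-1}\log k)}$, which is polynomial for fixed
$\delta$ and $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\eta=1/\lceil8/\delta\rceil$. Let $L\ge D$ be the least integer
with
$$\bigl((L+2)\,nD\,\tau^{-D-1}\bigr)^D\le(1+\eta)^L .$$
Since $\ln(1/\tau)\le s$ and $\ln(1+\eta)\ge\eta/2$, the number $L$ is
polynomial in $s$ and $1/\delta$. By Theorem~\ref{th:length},
$\rho\le Z_L^{1/L}\le(1+\eta)\rho$. Apply either part of
Lemma~\ref{lem:estimate} with accuracy $\eta$, and compute $Z^{1/L}$
with relative error $\eta$ by bisection. On success the result lies
between $(1-\eta)^2\rho$ and $(1+\eta)^3\rho$, hence within
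$\delta\rho$ of $\rho$. \qed
\end{proof}

As $\rho\le1$, the absolute error is also at most $\delta$. Taking the
median of independent runs makes the failure probability exponentially
small in the number of runs.

\section{Computing Synchronization Rate with High Precision}\label{sec:prec}

For $\epsilon$-machines, the spectral formula of~\cite{Ber} can be
evaluated in time polynomial in $\log(1/\delta)$. We show that the
formula extends to unambiguous machines, and that such a running time
is unlikely to be possible for all machines. From now on, the letter
$c$ and the $O$-notation in estimates stand for positive constants that
do not depend on the word or on its length.

Two paths with the same label of length $L$ \emph{meet} if they are at
the same state at some time $t\in\{0,\dots,L\}$. Otherwise they are
\emph{companions}. The pairs of companions are exactly the paths of the
\emph{pair graph}. Its vertices are the ordered pairs of distinct
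states, and it has an $x$-edge from $(p,q)$ to $(p',q')$ whenever
$T_x(p,p')T_x(q,q')>0$. For real $\theta$ let
$$U(\theta)_{(p,q),(p',q')}=\sum_x T_x(p,p')^{1-\theta}\,T_x(q,q')^{\theta},$$
where $x$ runs over the labels of these edges. Then
\begin{equation}\label{eq:tilt}
\|U(\theta)^L\|=\sum_{(\gamma,\gamma')}\omega(\gamma)
\left(\frac{\omega(\gamma')}{\omega(\gamma)}\right)^{\theta},
\end{equation}
summed over all pairs of companions of length $L$. Put $U=U(0)$. For an
$\epsilon$-machine this is the matrix used in~\cite{Ber}. For a
strongly connected component $K$ of the pair graph, $U_K(\theta)$ is
the corresponding principal submatrix, and $U_K=U_K(0)$.
Formula~\eqref{eq:tilt} holds for $U_K(\theta)$ with the sum restricted
to paths inside $K$.

In an unambiguous machine every nonzero entry of $T_w$ is the weight of
a single path. So $w$ labels at most $n^2$ paths, and a heaviest one,
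$\gamma_w$, satisfies
\begin{equation}\label{eq:heavy}
\omega(\gamma_w)\le\|T_w\|\le n^2\omega(\gamma_w).
\end{equation}
We state the next two lemmas in quantitative form, because they are
used again for the prediction rate.

\begin{lemma}\label{lem:lower}
Let $\A$ be unambiguous, and let $(\gamma,\gamma')$ be a nonempty path
with label $w$ inside a strongly connected component of the pair graph.
Then $\|C_w\|\ge c\,\omega(\gamma)\omega(\gamma')$.
\end{lemma}
\begin{proof}
Let the path start at $(p,q)$. Complete it to a closed path with label
$z=wv$, where $|v|\le n^2$. Then
$T_z(p,p)T_z(q,q)\ge\tau^{2n^2}\omega(\gamma)\omega(\gamma')$. Also
$T_z(p,q)T_z(q,p)=0$, since otherwise $zz$ would label two paths from
$p$ to $p$, with midpoints $p$ and $q$. Thus
$$\tau^{2n^2}\omega(\gamma)\omega(\gamma')\le\|C_z\|\le\|C_w\|\,\|C_v\|,$$
and there are only finitely many possible $v$. \qed
\end{proof}

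The heaviest path of a non-reset word need not have a companion.
However, it is covered, up to one edge, by a prefix and a suffix that
do. For a path $\sigma$ let $r(\sigma)$ be the maximum of
$\omega(\sigma')/\omega(\sigma)$ over its companions $\sigma'$, and let
$r(\sigma)=0$ if there are none. A path of length zero has
$r(\sigma)=1$.

\begin{lemma}\label{lem:upper}
Let $\A$ be unambiguous, $|w|=L\ge1$ and $T_w\ne0$. Then $\gamma_w$ has
a proper prefix $\sigma_1$ and a proper suffix $\sigma_2$ such that
$|\sigma_1|+|\sigma_2|\ge L-1$ and
$$\|C_w\|\le c\,\|T_w\|^2\,r(\sigma_1)\,r(\sigma_2).$$
\end{lemma}
\begin{proof}
Let $\gamma=\gamma_w$ lead from $p$ to $p'$, and write $\gamma[i,j]$
for its part between times $i$ and $j$. Let $r_0$ be the maximum of
$r(\sigma_1)r(\sigma_2)$ over all proper prefixes and suffixes with
$|\sigma_1|+|\sigma_2|\ge L-1$. Put
$$Y(q,q')=T_w(q,q')-\frac{T_w(q,p')\,T_w(p,q')}{T_w(p,p')} .$$
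The matrix $T_w-Y$ has rank one. Its entries, and the absolute values
of the entries of $Y$, are at most $\omega(\gamma)$. Expanding the
minors of $T_w=(T_w-Y)+Y$ gives $\|C_w\|=O(\omega(\gamma)\|Y\|)$. It
therefore suffices to show that, whenever $Y(q,q')\ne0$, both terms in
its definition are at most $\tau^{-2}\omega(\gamma)r_0$.

Suppose $Y(q,q')\ne0$. Then $q\ne p$ and $q'\ne p'$. If the paths
$p\to p'$ and $q\to q'$ with label $w$ exist and meet, then exchanging
their tails gives the paths $p\to q'$ and $q\to p'$, with the same
product of weights. This would force $Y(q,q')=0$. For the same reason
the paths $p\to q'$ and $q\to p'$ cannot meet.

So the first term, if nonzero, is the weight of a companion of
$\gamma$. It is at most
$\tau^{-1}\omega(\gamma)\,r(\gamma[0,0])\,r(\gamma[1,L])
\le\tau^{-1}\omega(\gamma)r_0$.

If the second term is nonzero, let $\alpha$ be the path $p\to q'$ and
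$\beta$ the path $q\to p'$. Let $i<L$ be the last time at which
$\alpha$ meets $\gamma$, and $j>0$ the first time at which $\beta$
meets $\gamma$. By unambiguity, $\alpha[0,i]=\gamma[0,i]$ and
$\beta[j,L]=\gamma[j,L]$. As $\alpha$ and $\beta$ do not meet, $i<j$.
The second term equals
$$\omega(\gamma)\,\frac{\omega(\beta[0,j])}{\omega(\gamma[0,j])}\,
\frac{\omega(\alpha[i,L])}{\omega(\gamma[i,L])}
\le\tau^{-2}\omega(\gamma)\,r(\gamma[0,j-1])\,r(\gamma[i+1,L]).$$
The last two segments have total length $(j-1)+(L-i-1)\ge L-1$, as
required. \qed
\end{proof}

\begin{theorem}\label{th:unamb}
If $\A$ is unambiguous, then $\src(\A)=\sr(U)$. For rational
probabilities, this number can be approximated with relative error
$\delta$ in deterministic time polynomial in $s$ and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
We use $Z_L$ for the family $C$. By Lemma~\ref{lem:lower}, every path
of length $L\ge1$ inside a component $K$ has its label in $\NSYN_L$. A
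path of $\A$ has at most $n^2$ companions, so $\|U_K^L\|\le n^2Z_L$.
Hence $\sr(U)=\max_K\sr(U_K)\le\src(\A)$.

Conversely, let $w\in\NSYN_L$. The segments $\sigma_1,\sigma_2$ from
Lemma~\ref{lem:upper} both have companions. After shortening $\sigma_2$
we may write $\gamma_w=\sigma_1e\sigma_2$ with a single edge $e$.
By~\eqref{eq:tilt} and~\eqref{eq:heavy},
$$Z_L\le n^3\sum_{t=0}^{L-1}\|U^t\|\,\|U^{L-1-t}\| .$$
For every $a>\sr(U)$ the right side is $O(La^L)$. So
$\src(\A)\le\sr(U)$.

The number $\sr(U)$ is the largest real root of the characteristic
polynomial of $U$, and can be located by bisection with Sturm
sequences. By Theorem~\ref{th:length} it is either $0$ or at least
$2^{-s}$, so $O(s+\log(1/\delta))$ steps suffice. \qed
\end{proof}

The next theorem shows that the polynomial dependence on $1/\delta$ in
Theorem~\ref{th:main} is necessary under the randomized exponential
time hypothesis (see~\cite{IP}).

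\begin{theorem}\label{th:hard}
Approximating either $\src(\A)$ or $\src^*(\A)$ with absolute error
$\delta$, given in binary, is $\#P$-hard. This holds even for exact
machines with four letters and pairwise non-equivalent states. A
randomized algorithm for this problem with running time
$s^{O(1)}(1/\delta)^{o(1)}$ would solve 3-SAT with $N$ variables in
randomized time $2^{o(N)}$.
\end{theorem}
\begin{proof}
Take a formula in disjunctive normal form with $N\ge2$ variables, at
least one term, and no contradictory terms. Let $\nu\ge1$ be its number
of satisfying assignments. Computing $\nu$ is $\#P$-hard~\cite{Val}.

Build a graph with a central vertex $q_0$ and, for each term, a cycle
of length $N$ through $q_0$. The cycles are otherwise disjoint. The
$i$-th step of a cycle is labeled by those bits that the term allows
for the $i$-th variable. Let $m$ be the number of vertices, and let
$F_0,F_1$ be the adjacency matrices of the two labels. The paths of
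length $N$ from $q_0$ spell exactly the satisfying assignments. Hence
the number of $w\in\{0,1\}^{jN}$ with $F_w\ne0$ lies between $\nu^j$
and $N2^N\nu^j$.

Add a state $q_1$, and for $x\in\{0,1\}$ let $T_x$ be block diagonal
with blocks $F_x/(4m)$ and $1/4$. Number the states from $1$ to $m+1$.
A third letter takes the $i$-th state to $q_0$ with probability
$i/(4m+4)$. A fourth letter takes each state to $q_1$ with the remaining
probability, which is at least $1/4$. The resulting machine is strongly
connected and exact, and its states are pairwise non-equivalent.

Both $\NSYN_L$ and $\NSYN^*_L$ consist of the $w\in\{0,1\}^L$ with
$F_w\ne0$. For these words $4^{-L}\le\|T_w\|\le(m+1)4^{-L}$. So both
constants equal $\nu^{1/N}/4$. The derivative of $(4t)^N$ on $[0,1]$ is
at most $N4^N$. Thus an approximation with error $\delta=1/(3N4^N)$
determines $\nu$. Since $\log(1/\delta)=O(N)$, the first claim follows.
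For the second, apply the construction to the negation of a 3-CNF
formula and test whether $\nu<2^N$. \qed
\end{proof}

\section{Computing Prediction Rate}\label{sec:pred}

For an $\epsilon$-machine, the prediction rate constant of~\cite{Ber}
describes the typical decay of $Q_L(w)=1-\max_q\phi_\pi(w)_q$, and it
is computed there from the closed components of the pair graph. Darwin
and Kiefer~\cite{DK} studied the related likelihood exponents of hidden
Markov models, and their polynomial algorithm for computing them also
assumes determinism. We extend Berlinkov's formula to unambiguous
machines, and then show that no algorithm covers all machines.

In a nondeterministic machine even an observer who knows the initial
state may be unsure of the current one. We therefore measure the
distance to the belief of that observer. For $\Pb_\pi(w)>0$ put
$$\Delta(w)=\sum_{p:\ \Pb_p(w)>0}\frac{\pi_p\Pb_p(w)}{\Pb_\pi(w)}\cdot
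\frac{\|\phi_p(w)-\phi_\pi(w)\|}{2}.$$
The \emph{prediction rate constant} $\prc(\A)$ is the infimum of all
$a>0$ such that
$$\Pb_\pi(\{w\in\Sigma^L\mid\Delta(w)>a^L\})\to0\qquad(L\to\infty).$$
As $\Delta\le1$, we have $\prc(\A)\le1$. In a deterministic machine
$\Delta(w)=1-\sum_q\phi_\pi(w)_q^2$, which lies between $Q_L(w)$ and
$2Q_L(w)$. So our definition agrees with that of~\cite{Ber}.

\begin{lemma}\label{lem:delta}
For every machine there are $c_1,c_2>0$ such that, whenever $T_w\neq0$,
$$c_1\frac{\|C_w\|}{\|T_w\|^2}\le\Delta(w)\le c_2\frac{\|C_w\|}{\|T_w\|^2}.$$
\end{lemma}
\begin{proof}
Let $X=T_w-(T_w\mathbf1)\phi_\pi(w)$. Its $p$-th row is
$\Pb_p(w)(\phi_p(w)-\phi_\pi(w))$, or zero if $\Pb_p(w)=0$.
By~\eqref{eq:norm}, $\Delta(w)$ is within constant factors of
$\|X\|/\|T_w\|$. The identity
$$\Pb_\pi(w)X(p,q)=\sum_{p',q'}\pi_{p'}
\bigl(T_w(p,q)T_w(p',q')-T_w(p,q')T_w(p',q)\bigr)$$
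gives $\|T_w\|\,\|X\|=O(\|C_w\|)$. In the other direction, $T_w-X$ has
rank one and norm $\|T_w\|$, and $\|X\|\le2\|T_w\|$. Expanding the
minors gives $\|C_w\|=O(\|T_w\|\,\|X\|)$. \qed
\end{proof}

Let $\A$ be unambiguous. Then $\sr(U)\le1$ by Theorem~\ref{th:unamb}.
Let $\mathscr M$ be the set of strongly connected components $K$ of the
pair graph with $\sr(U_K)=1$. For $K\in\mathscr M$ take positive left
and right eigenvectors $\xi,\zeta$ of $U_K$ for the eigenvalue $1$,
normalized by $\xi\zeta=1$. Put
$$E_K=\sum\xi_{(p,q)}\,T_x(p,p')\,\zeta_{(p',q')}\,
\ln\frac{T_x(p,p')}{T_x(q,q')},$$
where the sum is over the edges $((p,q),x,(p',q'))$ inside $K$. The
Perron root of an irreducible matrix is a simple eigenvalue. So
$\sr(U_K(\theta))$ is analytic near $0$, with derivative
$\xi U_K'(0)\zeta=-E_K$ at $0$. That is,
\begin{equation}\label{eq:deriv}
\sr(U_K(\theta))=1-\theta E_K+O(\theta^2)\qquad(\theta\to0).
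\end{equation}

\begin{theorem}\label{th:pred}
If $\A$ is unambiguous, then $\prc(\A)=\max_{K\in\mathscr M}e^{-E_K}$,
where the maximum over the empty set is $0$.
\end{theorem}
\begin{proof}
If $\mathscr M$ is empty, then $\src(\A)<1$. By Lemma~\ref{lem:delta},
$\Delta(w)=0$ with probability tending to $1$, so $\prc(\A)=0$. Assume
now that $\mathscr M$ is not empty.

\emph{Lower bound.} Fix $K\in\mathscr M$ and $\eta>0$. Consider the
paths $(\gamma,\gamma')$ of length $L$ inside $K$, each counted with
weight $\omega(\gamma)$. Their total weight is $\|U_K^L\|\ge1$.
By~\eqref{eq:deriv} there is $\theta>0$ with
$\sr(U_K(-\theta))<e^{\theta(E_K+\eta)}$. By~\eqref{eq:tilt}, the pairs
with $\omega(\gamma')/\omega(\gamma)<e^{-(E_K+\eta)L}$ weigh at most
$$e^{-\theta(E_K+\eta)L}\,\|U_K(-\theta)^L\|,$$
which tends to $0$. A word labels at most $n^4$ pairs. So,
by~\eqref{eq:norm}, the pairs whose label $w$ satisfies
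$\omega(\gamma)<\|T_w\|/L$ weigh at most $n^5/L$.

For large $L$ the remaining pairs weigh at least $1/2$. The pairs with
label $w$ weigh at most $n^2\|T_w\|$, so the labels of the remaining
pairs have total probability at least $\pi_{\min}/(2n^2)$. By
Lemmas~\ref{lem:lower} and~\ref{lem:delta}, each such label satisfies
$$\Delta(w)\ge c\,\frac{\omega(\gamma)\omega(\gamma')}{\|T_w\|^2}
\ge c\,L^{-2}e^{-(E_K+\eta)L}.$$
As $\eta$ is arbitrary, $\prc(\A)\ge e^{-E_K}$. In particular,
$E_K\ge0$.

\emph{Upper bound.} Let $E=\min_{K\in\mathscr M}E_K$. If $E=0$, there is
nothing to prove. Otherwise fix $0<\eta<E$. For small enough $\theta>0$
every component $K$ satisfies $\sr(U_K(\theta))<e^{-\theta(E-\eta)}$.
This follows from~\eqref{eq:deriv} if $K\in\mathscr M$, and from
continuity otherwise. Fix such a $\theta$. Then
$\|U(\theta)^\ell\|\le c\,e^{-\theta(E-\eta)\ell}$ for all $\ell\ge0$.

Call a path of length $L$ \emph{bad} if it has a prefix or a suffix
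$\sigma$ with
$$r(\sigma)>e^{\eta L-(E-\eta)|\sigma|}.$$
By~\eqref{eq:tilt}, the paths $\sigma$ of any one length that satisfy
this inequality weigh at most $c\,e^{-\theta\eta L}$ in total. Extending
them on one side to length $L$, in all possible ways, multiplies the
total weight by at most $n$. So the bad paths weigh
$O(Le^{-\theta\eta L})$. By~\eqref{eq:norm} and~\eqref{eq:heavy}, the
probability that $\gamma_w$ is bad tends to $0$. If $\gamma_w$ is not
bad, Lemmas~\ref{lem:upper} and~\ref{lem:delta} give
$$\Delta(w)\le c\,e^{2\eta L-(E-\eta)(L-1)}.$$
Thus $\prc(\A)\le e^{-E+3\eta}$, and we let $\eta\to0$. \qed
\end{proof}

For an $\epsilon$-machine the matrix $U$ is substochastic. Then
$\mathscr M$ consists of the components with stochastic $U_K$, we may
take $\zeta=\mathbf1$, and Theorem~\ref{th:pred} becomes
\cite[Theorem~3]{Ber}.

\begin{corollary}
For an unambiguous machine with rational probabilities, $\prc(\A)$ can
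be approximated with relative error $\delta$ in deterministic time
polynomial in $s$ and $\log(1/\delta)$.
\end{corollary}
\begin{proof}
Since $\sr(U)\le1$, a component $K$ lies in $\mathscr M$ exactly when
$I-U_K$ is singular. Gaussian elimination gives rational $\xi$ and
$\zeta$. So $E_K$ is an explicit convex combination of logarithms of
rationals, with all data of polynomial size. It suffices to evaluate it
with absolute error $\delta/4$, and then the exponential with relative
error $\delta/4$. \qed
\end{proof}

For the negative result we use Paterson's theorem~\cite{Pat}: it is
undecidable whether some product of matrices from a given finite set of
integer $3\times3$ matrices is zero. Tsitsiklis and Blondel~\cite{TB}
used this problem in the same way for Lyapunov exponents. The passage
from integer to stochastic matrices follows an idea of
Turakainen~\cite{Tur}.

\begin{theorem}\label{th:undec}
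No algorithm, given a machine $\A$ with rational probabilities and a
rational $\delta>0$, approximates $\prc(\A)$ with absolute error
$\delta$. It is also undecidable whether $\src(\A)<1$. Both statements
hold even for machines with six pairwise non-equivalent states.
\end{theorem}
\begin{proof}
Let $F_1,\dots,F_k$, $k\ge2$, be integer $3\times3$ matrices. Put
$$G_x=\frac12\begin{pmatrix}F_x&-F_x\\-F_x&F_x\end{pmatrix},\qquad
u=\tfrac16\mathbf1^{\top},\qquad
g=\tfrac1{10}(-5,-3,-1,1,3,5)^{\top}.$$
Let $f_1=\mathbf1+g$, $f_2=\mathbf1-g$, and $f_x=\mathbf1$ for $x>2$.
Choose a rational $\eta>0$ so small that all the matrices
$$T_x=(f_xu+\eta G_x)/k$$
are positive. We have $G_x\mathbf1=0$, $uG_x=0$ and $uf_x=1$. Hence
$T_x\mathbf1=f_x/k$, so the $T_x$ form a machine, and the probability
of the letter $1$ distinguishes its states. Also $uT_x=u/k$, so $\pi=u$
and $\Pb_\pi(w)=k^{-|w|}$.

Let $|w|=L\ge1$. The matrix $G_w$ is obtained from $F_w$ in the same
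way as $G_x$ is from $F_x$. By induction, $k^LT_w=yu+\eta^LG_w$ for some
column $y$. The row space of $T_w$ contains $u=k^LuT_w$, so it is
spanned by $u$ and the rows of $G_w$. These rows are orthogonal to
$\mathbf1$, and $u$ is not. Therefore $\rank T_w=1+\rank F_w$.

If $F_z=0$ for some $z$, then
$\Pb_\pi(\NSYN_L)\le(1-k^{-|z|})^{\lfloor L/|z|\rfloor}$. In this case
$\src(\A)<1$ and $\prc(\A)=0$. Otherwise every $T_w$ has a nonzero
$2\times2$ minor, of absolute value at least $b^{-2L}$. In this case
$\src(\A)=1$, and Lemma~\ref{lem:delta} gives $\prc(\A)\ge b^{-2}$. An
algorithm for either problem, with $\delta=b^{-2}/3$ in the first one,
would tell the two cases apart. This contradicts Paterson's theorem.
\qed
\end{proof}

\section{Conclusions}

Efficient approximation of the synchronization rate does not require
deterministic transitions. For all finite strongly connected machines
with rational probabilities, both versions of the constant admit a
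fully polynomial randomized approximation scheme, and a deterministic
polynomial-time approximation scheme over any fixed alphabet. This is
so although one cannot decide whether $\src(\A)<1$. The prediction rate
behaves differently. It is as easy as $\src$ on unambiguous machines,
and it is not computable in general. We leave open whether the scheme
in the first part of Theorem~\ref{th:main} can be made deterministic.

\end{document}
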